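# Conditional Noise-Contrastive Estimation Without an Oracle: When Can One Jump Between Modes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Noise-Contrastive Estimation (CNCE) learns an Energy-Based Model with twice the Cramér–Rao variance, however many modes the data has, provided that the noise is the unknown data distribution. We ask how much of this guarantee survives when a single noise must serve for every value of the parameter. In exponential families, the answer has three parts. With one parameter, a universal constant factor is always achievable. With $d$ parameters and one log-concave mode, a factor $O(d^3)$ is achievable. With several such modes, the factor is governed by how differently the modes inform us about the parameter, and a lossless jump exists exactly when they are equivalent statistical experiments. For Gaussian modes we find the optimal jump and its exact efficiency. Two modes with covariances $I$ and $2I$ already force every noise to lose a factor $(9/8)^{d/4}$.

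## 1 Introduction

Energy-Based Models (EBMs) specify a density up to its normalizing constant. They are often trained by comparing the energy of a data point with that of a perturbed point, so that the constant cancels. Small perturbations say little about the relative weights of distant modes, which is why Score Matching can be very inefficient on multi-modal data [Koehler et al., 2023].

Yu et al. [2025] propose perturbations that jump between modes. They show that CNCE [Ceylan and Gutmann, 2018] comes within a factor 2 of the Cramér–Rao bound when its noise is the data distribution. This *oracle* noise has two advantages over a local one: it makes long jumps, and it knows the true parameter. Their result does not tell us which of the two is responsible for the gain.

To separate them, we let the noise use everything about the model except the true parameter. We call the smallest resulting worst-case loss of efficiency the *price* of the model. Table 1 summarizes our results. The upper bounds hold on the whole parameter space, with no smoothness, boundedness or mixing assumption. The lower bounds hold for every noise. They identify an obstruction that is unrelated to the distance between modes and comes from their shapes.

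Table 1: Variance of CNCE relative to the Cramér–Rao bound, for the best noise that does not know the parameter. The oracle noise gives 2 in every row.

| Exponential family | Price |
|---|---|
| One parameter, arbitrary modes | at most $300$ |
| One log-concave mode in dimension $d$ | $O(d^3)$ |
| $m$ log-concave modes with jump efficiency $J$ | between $1/J$ and $O(md^3/J)$ |
| Two Gaussian modes with covariances $I$ and $2I$ | at least $(9/8)^{d/4}$ |

## 2 Background

We consider EBMs $p_\theta(dx)=e^{\theta\cdot T(x)}\mu(dx)/Z(\theta)$ on a standard Borel space. Throughout, $\Theta=\{\theta: Z(\theta)<\infty\}$ is open and nonempty, and the Fisher information $I_F(\theta)=\mathrm{Cov}_\theta(T)$ is positive definite.

**The CNCE loss and its error** A noise is a Markov kernel $q(dy|x)$. CNCE pairs each of $N$ data points $x$ with a draw $y\sim q(\cdot|x)$ and minimizes the average of

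$$-\log\sigma(F_\theta(x,y)),\qquad F_\theta(x,y)=\log\frac{p_\theta(dx)\,q(dy|x)}{p_\theta(dy)\,q(dx|y)},\tag{1}$$

where $\sigma$ is the sigmoid. The asymptotic covariance found by Yu et al. [2025, Theorem 1] can be written as $C_q(\theta)^{-1}/N$, where

$$C_q(\theta)=\mathbb E_{p_\theta(dx)q(dy|x)}\big[\Delta\Delta^\top\sigma(F_\theta)\sigma(-F_\theta)\big],\qquad \Delta=T(x)-T(y).\tag{2}$$

Appendix A gives the details. The oracle noise has $C_q=I_F/2$.

**Choosing the noise** Existing efficiency guarantees use a noise that is adapted to the data distribution. This holds for the optimal unconditional noises of Chehab et al. [2022], the nonparametric plug-in of Uehara et al. [2020], and Contrastive Divergence [Glaser et al., 2024]. For a fixed conditional noise, Ryu et al. [2025] prove finite-sample rates in bounded exponential families, with constants that depend on the model and the noise. Yu et al. [2026] extend the asymptotic covariance to jumps in space and time, and choose their kernels heuristically. Known lower bounds concern particular methods, such as Score Matching [Koehler et al., 2023] or unconditional Gaussian noise [Lee et al., 2023].

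**Jumps in Monte Carlo methods** When two distributions are known, their overlap controls how well their normalizing constants can be compared [Bennett, 1976], and a transport map can make the overlap perfect [Jarzynski, 2002]. Woodard et al. [2009] show that tempering mixes slowly between Gaussian modes with unequal covariances. Such modes also give our lower bound, which applies to every jump, including transport maps.

## 3 The price of jumping without an oracle

We define the price of a model as

$$\Pi=\inf\big\{\kappa:\ \text{some noise } q \text{ satisfies } C_q(\theta)\succeq I_F(\theta)/\kappa\ \text{ for all }\theta\in\Theta\big\}.\tag{3}$$

Such a noise estimates every linear function of $\theta$ with at most $\kappa$ times the Cramér–Rao variance, wherever the truth lies. All proofs are in Appendix B.

We begin with one parameter, where a single data point can stand in for the oracle. Given $x$, draw $u$ uniformly from $[0,1]$ and set

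$$L_\theta(x,u)=p_\theta\{T<T(x)\}+u\,p_\theta\{T=T(x)\}.$$

The function $\theta\mapsto 1-L_\theta(x,u)$ is continuous and nondecreasing. Its Stieltjes measure on $\Theta$ is the fiducial distribution of Fisher [1930]. Draw $\theta'$ from this measure and then $y\sim p_{\theta'}$. If the measure has mass less than one, set $y=x$ with the remaining probability. We call this the *fiducial noise*. Distributions of this kind are used for prediction intervals [Lawless and Fredette, 2005].

**Theorem 1 (One parameter needs no oracle)** *In every one-parameter exponential family, the fiducial noise satisfies $C_q(\theta)\ge I_F(\theta)/300$ for all $\theta\in\Theta$.*

This covers, for example, the inverse temperature of an arbitrary energy on a finite state space, on both sides of any phase transition. We next allow many parameters but only one mode.

**Theorem 2 (One log-concave mode has a polynomial price)** *There is a universal constant $c_0$ with the following property. If the image of $\mu$ under $T$ has a log-concave density on $\mathbb R^d$, not necessarily integrable, then $\Pi\le c_0d^3$. For the family $\mathcal N(\theta,I_d)$, one has $\Pi\ge d$.*

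The difficulty in the upper bound is that $\mathrm{Cov}_\theta(T)$ can change by unbounded factors, in different directions, as $\theta$ varies. The noise has to infer the right step in every direction from $x$ alone.

We now turn to $m\ge2$ modes. Split the sample space into disjoint sets $X_1,\dots,X_m$ and consider

$$p_{\alpha,\eta}(dx)\propto e^{\alpha_j+\eta\cdot S(x)}\mu(dx)\quad\text{on }X_j,\qquad \alpha_m=0,\quad \eta\in H\subseteq\mathbb R^d,\tag{4}$$

where $H$ is the natural domain of $\eta$. Each mode has a free energy offset, and all modes share $\eta$. Equivalently, $p=\sum_jw_jP_{j,\eta}$ with arbitrary positive weights, where $P_{j,\eta}$ is the conditional law on $X_j$. We assume that $S$ has a nonsingular covariance in each mode.

For two measures $a,b$ and $0<w<1$, define their overlap

$$O_w(a,b)=\int\frac{ab}{wa+(1-w)b},$$

computed with densities under any dominating measure. A noise defines the measures $a_\eta=P_{i,\eta}(dx)q(dy|x)$ and $b_\eta=P_{j,\eta}(dy)q(dx|y)$ on $X_i\times X_j$. The *jump efficiency* between modes $i$ and $j$ is

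$$J_{ij}=\sup_q\ \inf_{\eta\in H,\ 0<w<1}O_w(a_\eta,b_\eta)\ \in[0,1].\tag{5}$$

In a two-mode model, $O_w(a_\eta,b_\eta)$ is exactly the fraction of the Fisher information about the offset that CNCE retains (Appendix A).

**Theorem 3 (The price reduces to the worst jump)** *Let $J=\min_{i<j}J_{ij}$, and let $\Pi_{\rm loc}$ be the largest price among the families $(P_{j,\eta})_{\eta\in H}$. The model in Eq. 4 satisfies*

$$\max\{m-1,\ 1/J\}\ \le\ \Pi\ \le\ 6(m-1)\,\Pi_{\rm loc}/J.\tag{6}$$

*In particular, if each mode is log-concave in the sense of Theorem 2, then $\Pi$ equals $1/J$ up to a factor $6c_0md^3$.*

The upper bound uses an equal mixture of local moves and global jumps, which supports the mixed design of Yu et al. [2025].

It remains to understand $J$. For a finitely supported prior $\pi$ on $H$, let $\pi_j(\cdot|x)$ be the posterior of $\eta$ after one draw from $P_{j,\eta}$, and let $P_{j,\pi}$ be the marginal law of that draw. Define

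$$\Omega=\inf_\pi\ \sup_{\gamma}\int\sum_\eta\min\{\pi_1(\eta|x),\pi_2(\eta|y)\}\,\gamma(dx,dy),\tag{7}$$

where $\gamma$ ranges over the couplings of $P_{1,\pi}$ and $P_{2,\pi}$. This measures how well the points of two modes can be paired so that partners lead to the same belief about $\eta$.

**Theorem 4 (Jumps must preserve information)** *We have $\Omega\le J_{12}\le2\sqrt\Omega$. Moreover, $J_{12}=1$ if and only if the two modes are equivalent experiments, meaning that Markov kernels independent of $\eta$ send $P_{1,\eta}$ to $P_{2,\eta}$ and $P_{2,\eta}$ to $P_{1,\eta}$.*

For Gaussian modes the problem has an exact solution. Let $X_1,X_2$ be disjoint copies of $\mathbb R^d$, such as two parallel hyperplanes in $\mathbb R^{d+1}$. Take $S(x)=x$ and $\mu=\mathcal N(c_j,\Sigma_j)$ on $X_j$, so that $P_{j,\eta}=\mathcal N(c_j+\Sigma_j\eta,\Sigma_j)$.

**Theorem 5 (Optimal jump between Gaussian modes)** *For these modes,*

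$$J_{12}=\inf_{0<w<1}O_w\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big).\tag{8}$$

*The supremum in Eq. 5 is attained by the deterministic jump $y=c_2+\Sigma_2\Sigma_1^{-1}(x-c_1)$ and its inverse. In particular,*

$$\Pi\ \ge\ \frac1{J_{12}}\ \ge\ \frac{\det\big((\Sigma_1+\Sigma_2)/2\big)^{1/2}}{\det(\Sigma_1\Sigma_2)^{1/4}}.\tag{9}$$

The optimal jump joins points at which the energy has the same gradient. When $\Sigma_2=2\Sigma_1$ it dilates by $2$, whereas the usual transport between the modes dilates by $\sqrt2$. Taking $d=1$ and $\Sigma_2/\Sigma_1\to\infty$ in Eq. 9 shows that Theorem 1 fails with two parameters, for any constant.

In practice the oracle is replaced by a density fitted to data. Our last result determines how much held-out data this takes.

**Corollary 6 (Fitted noise)** *Let $\Sigma_1=I_d$ and $\Sigma_2=2I_d$, give the modes equal weights, and draw $\eta\sim\mathcal N(0,I_d)$. Allow the noise to be any function of $r\ge0$ held-out data points. Then, for a universal $c>0$,*

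$$\tfrac12e^{-3d/(4(r+1))}\ \le\ \sup\ \mathbb E\,O_{1/2}(a_\eta,b_\eta)\ \le\ 8e^{-cd/(r+1)},\tag{10}$$

*where the supremum is over all ways of fitting the noise.*

A constant efficiency therefore takes of order $d$ points. This is also the number of points with which the model itself is learned to constant Kullback–Leibler error.

## 4 Examples

The following examples are analytic, and we report no simulations.

**Unknown weights only** Suppose the modes are known and only their weights are not. Jump to a fresh sample from a uniformly chosen other mode. For a function with value $g_j$ on mode $j$, the quadratic form of $C_q$ is

$$\frac1{m-1}\sum_{i<j}\frac{w_iw_j}{w_i+w_j}(g_i-g_j)^2\ \ge\ \frac{\mathrm{Var}(g)}{m-1}.$$

The proof of the lower bound in Eq. 6 applies unchanged, so the price is exactly $m-1$.

**Modes with a common shape** Suppose $S(x)=x$ and the modes are translates of one log-concave measure. Translations then satisfy $a_\eta=b_\eta$ for every $\eta$, so $J=1$. The price is $O(md^3)$ for all separations and weights.

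**Modes with different widths** Let $\Sigma_2=s^2\Sigma_1$. Eq. 9 gives $\Pi\ge((1+s^2)/2s)^{d/2}$, evaluated in Table 2. The Gaussian mixtures in the experiments of Yu et al. [2025] have equal covariances, which is the one Gaussian case where this obstruction is absent.

Table 2: Lower bounds on the price for two Gaussian modes whose widths differ by a factor $s$.

| | $d=20$ | $d=784$ | $d=3072$ |
|---|---|---|---|
| $s=1.1$ | $1.04$ | $5.9$ | $10^3$ |
| $s=1.5$ | $2.2$ | $4\cdot10^{13}$ | $2\cdot10^{53}$ |
| $s=2$ | $9.3$ | $9\cdot10^{37}$ | $7\cdot10^{148}$ |

## 5 Discussion

**What the oracle provides** Knowing the parameter is worth at most a constant factor in one-parameter models and a polynomial factor within a log-concave mode. Between modes of different shapes it can be worth an exponential factor. Drawing $K$ independent noise points per data point divides the asymptotic covariance by at most $K$ (Appendix A), so polynomially many draws do not close this gap.

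**Scope** Our results concern asymptotic variance in exponential families, and Theorems 3–5 assume disjoint modes. The upper bounds are statistical: we do not claim that the noises of Theorems 1 and 2 are cheap to sample or evaluate. The lower bounds allow unlimited computation, but they do not cover a noise that is updated during training or fitted to the training points themselves. We have not optimized the constant in Theorem 1, and the best exponent in Theorem 2 is only located between 1 and 3.

# Appendix

Appendix A rewrites the error of CNCE in the form used by the proofs, which are in Appendix B.

## A The information retained by CNCE

For $s,t\ge0$, write $s\parallel t=st/(s+t)$, with $0\parallel0=0$. For measures, $a\parallel b$, $a\wedge b$, $a\vee b$ and $\sqrt{ab}$ are defined through densities, and $|a|$ is the total mass.

**Asymptotic covariance** Let $a=p_\theta(dx)q(dy|x)$, and let $b$ be its image under the swap of $x$ and $y$. Then $\sigma(F_\theta)=a/(a+b)$. This also defines Eq. 1 for singular kernels, since pairs with $b=0$ incur no loss. The covariance of Yu et al. [2025] is $C_1^{-1}C_2C_1^{-1}/N$, where

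$$C_1=\int\Delta\Delta^\top\frac{a^2b}{(a+b)^2},\qquad C_2=\int\Delta\Delta^\top\frac{ab^2}{(a+b)^2}.$$

Averaging each integral with its swapped version gives the usual information identity for a logistic model:

$$C_1=C_2=C_q(\theta)=\tfrac12\int\Delta\Delta^\top\,d(a\parallel b).\tag{11}$$

With $K$ independent noise draws per data point, the expected Hessian is unchanged. The gradient covariance is $1/K$ times its single-draw value plus a positive semidefinite term [Yu et al., 2025, Appendix B.2]. The asymptotic covariance is therefore at least $C_q^{-1}/(KN)$.

**Two modes** With weights $w$ and $1-w$, the diagonal entries for the offset are $(I_F)_{\alpha\alpha}=w(1-w)$ and

$$(C_q)_{\alpha\alpha}=\big|wa_\eta\parallel(1-w)b_\eta\big|=w(1-w)\,O_w(a_\eta,b_\eta).$$

The log-odds $\ell=\log(w/(1-w))$ has $\partial\ell/\partial\alpha=1$, so Cauchy–Schwarz gives $\nabla\ell^\top C_q^{-1}\nabla\ell\ge1/(C_q)_{\alpha\alpha}$. Thus CNCE estimates the log-odds with at least $1/O_w$ times the variance obtained by counting the points in each mode.

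## B Theoretical results

### B.1 Useful lemmas

**Lemma 7 (Parallel sums)** *The function $s\parallel t$ is nondecreasing, concave and homogeneous of degree one. It satisfies*

$$\tfrac12(s\wedge t)\le s\parallel t\le\min\{s\wedge t,\tfrac12\sqrt{st}\},\qquad (s\parallel t)(g-g')^2\le sg^2+tg'^2.\tag{12}$$

*Consequently $C_q$ is concave in $q$, and $C_q\preceq I_F$. For any measurable map $\varphi$, we have $\varphi_*a\parallel\varphi_*b\ge\varphi_*(a\parallel b)$.*

*Proof.* The scalar claims follow from the definition and from $s\parallel t=\min_{c\in\mathbb R}\{c^2s+(1-c)^2t\}$. Concavity of $C_q$ follows from Eq. 11. For $C_q\preceq I_F$, apply the last inequality of Eq. 12 to the centered values of $v\cdot T(x)$ and $v\cdot T(y)$. The final claim is the conditional Jensen inequality. □

By the final claim, integrating out auxiliary randomness can only increase $C_q$. We will also use

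$$|a\wedge b|\le O_w(a,b),\qquad O_{1/2}(a,b)\le\min\{2|a\wedge b|,\ |\sqrt{ab}|\}.\tag{13}$$

**Lemma 8 (Reduction to the sufficient statistic)** *Every noise on the values of $T$ lifts to a noise on the sample space with the same matrix $C_q(\theta)$.*

*Proof.* The conditional law $\nu_t$ of $x$ given $T(x)=t$ does not depend on $\theta$. Move $t=T(x)$ to $t'$ with the given noise, then draw $y\sim\nu_{t'}$. Both $a$ and $b$ are extended by the same kernel $\nu_t\otimes\nu_{t'}$, which leaves Eq. 11 unchanged. □

### B.2 Proof of Theorem 1

Attach an independent uniform variable to each point, including the proposed point $y$. By Lemma 7, it suffices to bound $C_q$ on this extended space. Order its points lexicographically by $(T,u)$, and write $\prec$ for this order. Then $L_\theta(x)=p_\theta\{z\prec x\}$, and we set $R_\theta=1-L_\theta$. Because ties are broken uniformly, the distribution function of any reweighting of $p_\theta$ by a function of $T$ is uniformly distributed under that reweighting.

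**The noise dominates every member of the family** We claim that for every $\lambda\in\Theta$, on the set $\{T(x)<T(y)\}$,

$$q(dy|x)\ge\tfrac12L_\lambda(x)\,p_\lambda(dy),\qquad q(dx|y)\ge\tfrac12R_\lambda(y)\,p_\lambda(dx).\tag{14}$$

The noise is unchanged by the reflection $(T,u,\theta)\mapsto(-T,1-u,-\theta)$, so we only prove the first bound. We may assume that $L_\lambda(x)>0$ and $\mu\{T>T(x)\}>0$. The ratio

$$\frac{p_{\theta'}(y)}{L_{\theta'}(x)}=\Big(\int_{z\prec x}e^{\theta'(T(z)-T(y))}\mu(dz)\Big)^{-1}$$

is nondecreasing in $\theta'$.

Moreover, $L_{\theta'}(x)\to0$ as $\theta'\uparrow\sup\Theta$. If this endpoint is infinite, the mass above $T(x)$ dominates. If it is finite, it lies outside the open set $\Theta$, so $Z(\theta')\to\infty$ by Fatou's lemma while $\int_{z\prec x}e^{\theta'T}d\mu$ stays bounded. Hence

$$\int_{\theta'\ge\lambda}p_{\theta'}(y)\,dR_{\theta'}(x)\ \ge\ \frac{p_\lambda(y)}{L_\lambda(x)}\int_0^{L_\lambda(x)}l\,dl=\tfrac12L_\lambda(x)p_\lambda(y),$$

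which proves the claim.

**A tilt that reaches the upper tail** Fix the true parameter. After tilting and rescaling $\mu$, we may assume that it is $0$ and that $Z(0)=1$. Choose a cut $x_0$ in the lexicographic order with probability $1/2$ on each side, and translate $T$ so that the cut is at $T=0$. Let $v_\pm=\mathbb E\,T_\pm^2$, so that $I_F\le v_++v_-$. Suppose first that $v_+>0$.

Define $\psi(s)=0$ for $s\le0$, $\psi(s)=e^2s^2/4$ for $0\le s\le2$, and $\psi(s)=e^s$ for $s\ge2$. On $s>0$, the ratio $\psi(s)/s^2$ is nondecreasing and

$$e^2s^2/4\le\psi(s)\le e^s\le\psi(s)+6/5.$$

For the last inequality, $e^s-\psi(s)$ is largest at $s=0.406\ldots$, where it equals $1.196\ldots$.

The function $\lambda\mapsto\mathbb E\,\psi(\lambda T)$ is continuous on $[0,\sup\Theta)$. It vanishes at $0$ and tends to infinity at the other end, because $Z(\lambda)$ does. Choose $\lambda>0$ where it equals $1$. Then

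$$\lambda\le\frac{2}{e\sqrt{v_+}},\qquad Z(\lambda)\le\frac12+\frac12\cdot\frac65+1=2.1.\tag{15}$$

Let $\nu=T_+^2\,p_0/v_+$ and $G(y)=\nu\{z\succ y\}$. Two nondecreasing functions on an ordered space are nonnegatively correlated. Applying this under $\nu$ to $\psi(\lambda T)/T^2$ and $1\{z\succ y\}$ gives

$$Z(\lambda)R_\lambda(y)\ \ge\ \mathbb E[\psi(\lambda T);\,z\succ y]\ \ge\ G(y).\tag{16}$$

**Pairs that cross the median** Let $x\prec x_0$ and $T(y)>0$, and put $U(x)=2L_0(x)$. Use the first bound of Eq. 14 at parameter $0$ and the second at $\lambda$. By Eqs. 15 and 16, on these pairs,

$$a\ge\frac{U(x)}4\,p_0\otimes p_0,\qquad b\ge\frac{G(y)e^{\lambda T(x)}}{2Z(\lambda)^2}\,p_0\otimes p_0\ge\frac{G(y)e^{\lambda T(x)}}9\,p_0\otimes p_0.$$

The factors $U$, $G$ and $e^{\lambda T(x)}$ lie in $[0,1]$, and $\frac14\parallel\frac19=\frac1{13}$. Therefore

$$a\parallel b\ \ge\ \tfrac1{13}\,U(x)\,e^{\lambda T(x)}\,G(y)\ p_0\otimes p_0.$$

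Since $G$ is uniform under $\nu$, we have $\int T_+^2G\,dp_0=v_+/2$. Given $x\prec x_0$, the variable $U$ is uniform and is nonnegatively correlated with $e^{\lambda T}$. Jensen's inequality then gives

$$\int_{x\prec x_0}Ue^{\lambda T}dp_0\ge\tfrac14\,\mathbb E[e^{\lambda T}\mid x\prec x_0]\ge\tfrac14e^{-\lambda\sqrt{2v_-}}.$$

With $\beta=2\sqrt2/e$, we obtain

$$\int_{x\prec x_0\prec y}T(y)^2\,d(a\parallel b)\ \ge\ \frac{v_+}{104}\,e^{-\beta\sqrt{v_-/v_+}}.$$

By reflection, the same bound holds for $T(x)^2$ with $v_+$ and $v_-$ exchanged. A bound whose prefactor $v_\pm$ vanishes is read as zero.

On $\{x\prec x_0\prec y\}$ we have $\Delta^2\ge T(x)^2+T(y)^2$. This set and its swap contribute equally to Eq. 11. One more use of Jensen's inequality yields

$$C_q\ \ge\ \frac{v_++v_-}{104}\exp\Big(-\beta\,\frac{2\sqrt{v_+v_-}}{v_++v_-}\Big)\ \ge\ \frac{I_F}{104\,e^\beta}\ \ge\ \frac{I_F}{300}.\qquad\square$$

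### B.3 Proof of Theorem 2

By Lemma 8, assume that $T(x)=x$ and $\mu=e^{-V}dx$. After changing $V$ on a null set, it is convex and finite on an open convex set $D$, and infinite outside. For $x\in D$, define

$$\delta_x(u)=V(x+u)+V(x-u)-2V(x),\qquad K(x)=\{u:\delta_x(u)<1\}.$$

These objects do not change when an affine function is added to $V$, so they are the same for every $\theta$. The set $K(x)$ is open, convex and symmetric. It is bounded because an integrable log-concave density is bounded and vanishes at infinity.

The sets $K(x)$ are functional versions of the regions of Macbeath [1952], and the next step adapts their stability property [Ewald et al., 1970]. Our use of a local body to scale the steps follows the Dikin walk [Kannan and Narayanan, 2012].

**Nearby points have similar regions** If $0\le s\le1/8$ and $y\in x+sK(x)$, then

$$(1-3s)K(x)\subseteq K(y),\qquad(1-3s)K(y)\subseteq K(x).\tag{17}$$

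To see this, take any $s<1/2$, write $y=x+su$ with $u\in K(x)$, and let $u'\in K(x)$. Convexity gives

$$V(y\pm(1-s)u')\le sV(x+u)+(1-s)V(x\pm u'),\qquad V(y)\ge(1+s)V(x)-sV(x-u).$$

Hence $\delta_y((1-s)u')\le2s\,\delta_x(u)+(1-s)\delta_x(u')<1+s$. Since $\delta_y$ is convex and vanishes at zero, $K(y)\supseteq\frac{1-s}{1+s}K(x)\supseteq(1-2s)K(x)$. When $s\le1/8$, this implies $x\in y+\frac{4s}3K(y)$. Exchanging $x$ and $y$ gives the second inclusion.

**The noise** Kiefer and Wolfowitz [1960] show that a compact set spanning $\mathbb R^d$ carries a probability measure whose second moment matrix $\Gamma$ satisfies $u^\top\Gamma^{-1}u\le d$ on the set. Apply this to the closure of $K(z)$, symmetrize, and approximate. We obtain a symmetric probability measure $\xi_z$ on $K(z)$, with finitely many rational atoms and rational weights, such that

$$\int(v\cdot u)^2\,\xi_z(du)\ \ge\ \frac1{2d}\sup_{u\in K(z)}(v\cdot u)^2\qquad\text{for all }v.\tag{18}$$

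Taking the first such measure in a fixed enumeration makes $z\mapsto\xi_z$ measurable.

Given $x$, draw $z$ uniformly from $x+K(x)/8$, and call its density $k(z|x)$. Then draw $u\sim\xi_z$ and return

$$y=x+\varepsilon u,\qquad\varepsilon=1/(48d).$$

The involution $(x,z,u)\mapsto(y,z,-u)$ preserves $dx\,dz\,\xi_z(du)$ and swaps $x$ with $y$. Writing $p=p_\theta$, Lemma 7 gives

$$v^\top C_qv\ \ge\ \frac{\varepsilon^2}2\int(v\cdot u)^2\,\big[p(x)k(z|x)\parallel p(y)k(z|y)\big]\,dx\,dz\,\xi_z(du).\tag{19}$$

Fix $v$ with $\mathrm{Var}_p(v\cdot x)=1$. We must bound Eq. 19 below by a universal multiple of $d^{-3}$.

**The region is often wide in the direction $v$** We use the Prékopa–Leindler inequality [Prékopa, 1973], in the manner of Maurey [1991]. It states that $\int h\ge(\int f\int g)^{1/2}$ for nonnegative measurable functions with $h(\frac{x_1+x_2}2)\ge\sqrt{f(x_1)g(x_2)}$ for all $x_1,x_2$.

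The variable $v\cdot x$ is log-concave with unit variance, so its density is at most $1$ [Lovász and Vempala, 2007, Lemma 5.5]. Let $t$ be its median. Then $f=p\,1\{v\cdot x<t-\frac14\}$ and $g=p\,1\{v\cdot x>t+\frac14\}$ both have integral at least $1/4$. Define the open set

$$W=\{x\in D:\ \delta_x(u)<6\text{ for some }u\text{ with }v\cdot u>1/4\}.$$

Since $\sqrt{p(x-u)p(x+u)}=p(x)e^{-\delta_x(u)/2}$, the inequality applies with $h=p\,(1_W+e^{-3})$. It gives $p(W)\ge\frac14-e^{-3}\ge\frac15$. By convexity of $\delta_x$,

$$\sup_{u\in K(x)}v\cdot u\ \ge\ 1/24\qquad\text{for }x\in W.\tag{20}$$

**The density is rarely very small** Let $U=\log(\sup p/p)\ge0$. Convexity gives $U(\frac{x+x_1}2)\le\frac12U(x)+\frac12U(x_1)$. Exponentiate, integrate in $x$, and let $U(x_1)\to0$. This yields $\int e^{-U/2}\le2^d\int e^{-U}$, that is, $\mathbb E_pe^{U/2}\le2^d$. Hence $p\{U>6d\}\le(2e^{-3})^d\le1/10$. The set $W'=W\cap\{U\le6d\}$ therefore has probability at least $1/10$.

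**The reverse move has comparable probability** Restrict Eq. 19 to $x\in W'$ and $z\in x+(1-\frac1{2d})K(x)/8$. Given $x$, the condition on $z$ has probability $(1-\frac1{2d})^d\ge1/2$.

By Eq. 17, $K(x)/2\subseteq K(z)\subseteq2K(x)$. Thus $y=x+su'$ with $u'\in K(x)$ and $s=1/(24d)$. Since $1-\frac1{2d}+8s\le1-3s$, we get

$$z-y\in(1-3s)K(x)/8\subseteq K(y)/8.$$

Comparing volumes with Eq. 17 gives $k(z|y)\ge(1-3s)^dk(z|x)\ge\frac78k(z|x)$.

Next, $U(x-u')\ge0$ and $\delta_x(u')<1$ imply $U(x+u')\le1+2U(x)$. By convexity,

$$U(y)-U(x)\le s(1+U(x))\le7/24.$$

As $\frac78e^{-7/24}>\frac12$, the bracket in Eq. 19 is at least $\frac13p(x)k(z|x)$. Combining this with Eqs. 18 and 20 and the inclusion $K(x)/2\subseteq K(z)$,

$$v^\top C_qv\ \ge\ \frac{\varepsilon^2}2\cdot\frac1{10}\cdot\frac12\cdot\frac13\cdot\frac1{2d\cdot48^2}=\frac1{240\cdot48^4\,d^3}.$$

**Lower bound for the Gaussian family** Fix any noise and draw $\theta\sim\mathcal N(0,3I)$. The posterior given a data point $x$ is $\mathcal N(\frac34x,\frac34I)$, and the noise point adds no information. The posteriors at $x$ and $y$ have Bhattacharyya coefficient $e^{-3|x-y|^2/32}$. Let $\gamma_1,\gamma_2$ be the prior averages of $a,b$. Eq. 12 gives

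$$\mathbb E\operatorname{tr}C_q(\theta)\le\tfrac14\int|x-y|^2e^{-3|x-y|^2/32}\,d\sqrt{\gamma_1\gamma_2}\le\frac8{3e}<1.$$

Since $I_F=I_d$, every admissible $\kappa$ in Eq. 3 is at least $d$. □

### B.4 Proof of Theorem 3

For a linear combination $g$ of the sufficient statistics, write $\mathcal E_q(g)=\frac12\int(g(x)-g(y))^2d(a\parallel b)$. The condition in Eq. 3 reads $\mathrm{Var}(g)\le\kappa\,\mathcal E_q(g)$. Let $a_{ij},b_{ij}$ be the measures of Eq. 5 on $X_i\times X_j$, and put $f_{ij}=w_ia_{ij}\parallel w_jb_{ij}$.

**Lower bound** Suppose $q$ achieves $\kappa$. Taking $g=1_{X_i}$ gives $w_i(1-w_i)\le\kappa\sum_{l\ne i}|f_{il}|$. Fix $\eta$ and let $(w_i,w_j)\to(w,1-w)$, so that the other weights vanish. Since $|f_{il}|\le w_l$, we obtain

$$O_w(a_{ij},b_{ij})\ge1/\kappa\qquad\text{for all }w\text{ and }\eta.$$

Hence $J_{ij}\ge1/\kappa$. Also $O_w(a_{ij},b_{ij})\le|a_{ij}|/(1-w)$, so letting $w\to0$ gives $|a_{ij}|\ge1/\kappa$. Finally, $\sum_{j\ne i}|a_{ij}|\le1$ gives $\kappa\ge m-1$.

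**Upper bound** Assume that $J>0$ and $\Pi_{\rm loc}<\infty$. Fix $0<J'<J$ and $\kappa>\Pi_{\rm loc}\ge1$. The local noise applies, within each mode, a noise that achieves $\kappa$. For each pair of modes, choose a noise whose infimum in Eq. 5 is at least $J'$, and let $f_{ij}$ refer to that noise. The global noise picks another mode uniformly and applies the noise for that pair. It stays put if the proposal misses the chosen mode.

Let $g_j$ be the mean of $g$ on mode $j$. Then $\mathrm{Var}(g)=V_{\rm in}+V_{\rm out}$, where

$$V_{\rm in}=\sum_jw_j\mathrm{Var}_{P_{j,\eta}}(g)\le\kappa\,\mathcal E_{\rm loc}(g),\qquad V_{\rm out}=\sum_{i<j}w_iw_j(g_i-g_j)^2.$$

By homogeneity, $|f_{ij}|\ge J'w_iw_j/(w_i+w_j)\ge J'w_iw_j$. Let $\tilde g=g-g_j$ on $X_j$. On $X_i\times X_j$,

$$(g_i-g_j)^2\le2(g(x)-g(y))^2+2(\tilde g(x)-\tilde g(y))^2.$$

Integrate against $f_{ij}$ and sum over $i<j$. The first term sums to $2(m-1)\mathcal E_{\rm glob}(g)$. By Eq. 12, the second sums to at most $2(m-1)V_{\rm in}$. Therefore

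$$\mathrm{Var}(g)\le V_{\rm in}+\frac{2(m-1)}{J'}\big(\mathcal E_{\rm glob}(g)+V_{\rm in}\big)\le\frac{3(m-1)\kappa}{J'}\big(\mathcal E_{\rm loc}(g)+\mathcal E_{\rm glob}(g)\big).$$

By concavity, the equal mixture of the two noises achieves $6(m-1)\kappa/J'$. Let $J'\uparrow J$ and $\kappa\downarrow\Pi_{\rm loc}$. □

### B.5 Proof of Theorem 4

Write $o(x,y)=\sum_\eta\pi_1(\eta|x)\wedge\pi_2(\eta|y)$, and let $\Omega_\pi$ be the supremum in Eq. 7.

**From a noise to a coupling** Fix $q$ and $\pi$. Consider the measures $A=\pi(\eta)a_\eta$ and $B=\pi(\eta)b_\eta$ on triples $(\eta,x,y)$. Because $q$ does not depend on $\eta$,

$$A=\pi_1(\eta|x)\,\gamma_1(dx,dy),\qquad B=\pi_2(\eta|y)\,\gamma_2(dx,dy).\tag{21}$$

The first marginal of $\gamma_1$ is at most $P_{1,\pi}$, and the second marginal of $\gamma_2$ is at most $P_{2,\pi}$. Hence $\gamma_1\wedge\gamma_2$ can be completed to a coupling, and $\int o\,d(\gamma_1\wedge\gamma_2)\le\Omega_\pi$. Write each product as a minimum times a maximum. Eq. 13 and Cauchy–Schwarz give

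$$\sum_\eta\pi(\eta)O_{1/2}(a_\eta,b_\eta)\le|\sqrt{AB}|\le\Big(\int o\,d(\gamma_1\wedge\gamma_2)\Big)^{1/2}\Big(\int(2-o)\,d(\gamma_1\vee\gamma_2)\Big)^{1/2}\le2\sqrt{\Omega_\pi}.$$

This proves $J_{12}\le2\sqrt\Omega$.

**From couplings to a noise** We construct one noise with

$$|a_\eta\wedge b_\eta|\ge\Omega\quad\text{for all }\eta\in H.\tag{22}$$

By Eq. 13, this proves $J_{12}\ge\Omega$. The posteriors depend only on $S$, and the lifting in Lemma 8 preserves $|a_\eta\wedge b_\eta|$. We may therefore take both modes to be copies of $\mathbb R^d$, with $S(x)=x$.

Given $\pi$ and a coupling $\gamma$, use the two conditional laws of $\gamma$ as the jumps in the two directions. Then $\gamma_1=\gamma_2=\gamma$ in Eq. 21, so

$$\sum_\eta\pi(\eta)|a_\eta\wedge b_\eta|=\int o\,d\gamma.\tag{23}$$

Let $H_0\subset H$ be finite. Each $|a_\eta\wedge b_\eta|$ is concave in $q$. The vectors that lie coordinatewise below $(|a_\eta\wedge b_\eta|)_{\eta\in H_0}$ for some $q$ therefore form a convex set. If this set missed the orthant $(\Omega-\epsilon,\infty)^{H_0}$, a separating hyperplane would give a prior for which the left side of Eq. 23 never exceeds $\Omega-\epsilon$. This contradicts Eq. 7.

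Take a dense sequence $\eta_1,\eta_2,\dots$ in $H$. By the above, there are noises $q_n$ with $|a^n_\eta\wedge b^n_\eta|\ge\Omega-1/n$ at $\eta_1,\dots,\eta_n$. Along a subsequence, $a^n_{\eta_1}$ and $b^n_{\eta_1}$ converge vaguely. The first marginal of the first limit is at most $P_{1,\eta_1}$, and the second marginal of the second is at most $P_{2,\eta_1}$. Disintegration gives a noise $q$, which stays put with any missing probability.

Changing $\eta$ multiplies these measures by continuous functions. Hence $a^n_\eta\to a_\eta$ and $b^n_\eta\to b_\eta$ vaguely for every $\eta$. The measures $a^n_\eta\wedge b^n_\eta$ are tight, since their marginals are at most $P_{1,\eta}$ and $P_{2,\eta}$. Any weak limit point lies below both $a_\eta$ and $b_\eta$. This proves Eq. 22 on the dense sequence. It extends to $H$ because $P_{j,\eta}$ is continuous in total variation.

**Lossless jumps** Equivalent experiments with finitely many parameter values induce the same law of the posterior [Blackwell, 1953]. Equivalence therefore gives $\Omega=1$, and so $J_{12}=1$.

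Conversely, suppose $J_{12}=1$ and fix $\pi$. Along a sequence of noises,

$$O_{1/2}(A,B)=\frac{|A|+|B|}2-\int\frac{(A-B)^2}{2(A+B)}\to1.$$

Thus $|A|,|B|\to1$ and, by Cauchy–Schwarz, $\|A-B\|_1\to0$. It follows that $\|\gamma_1-\gamma_2\|_1\to0$ and

$$\int2(1-o)\,d\gamma_1\le\|A-B\|_1+\|\gamma_1-\gamma_2\|_1\to0.$$

Hence $\Omega_\pi=1$ for every $\pi$. Eq. 22 now provides a noise for which $a_\eta=b_\eta$ is a probability measure for all $\eta$. Its two directions are the required kernels. □

### B.6 Proof of Theorem 5

Let $\phi_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$.

**The proposed jump** In the coordinates $\Sigma_j^{-1}(x-c_j)$, mode $j$ has law $\mathcal N(\eta,\Sigma_j^{-1})$ and the jump is the identity. Its overlap is therefore $O_w(\phi_{\Sigma_1^{-1}},\phi_{\Sigma_2^{-1}})$ for every $\eta$.

**No noise does better** Fix $q$ and $w$, and let $h(s,t)=st/(ws+(1-w)t)$. Draw $\eta\sim\mathcal N(0,\tau^2I)$. The posterior after a point $x$ of mode $j$ is $\mathcal N(M_j(x),\Xi_j)$, where $\Xi_j=(\tau^{-2}I+\Sigma_j)^{-1}$ does not depend on $x$. Use the factorization in Eq. 21, and identify $\gamma_1,\gamma_2$ with their densities under $\nu=\gamma_1+\gamma_2$. Then

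$$\mathbb E\,O_w(a_\eta,b_\eta)=\iint h\big(\gamma_1\phi_{\Xi_1}(\eta-M_1(x)),\ \gamma_2\phi_{\Xi_2}(\eta-M_2(y))\big)\,d\eta\,d\nu.\tag{24}$$

The function $h$ vanishes on both axes, and

$$\partial_s\partial_th=\frac{2w(1-w)st}{(ws+(1-w)t)^3}\ge0.$$

For nonnegative functions $f,g$, it follows that

$$\int h(f,g)\,d\eta=\int_0^\infty\!\!\int_0^\infty\mathrm{vol}\big(\{f>s\}\cap\{g>t\}\big)\,\partial_s\partial_th\,ds\,dt.$$

In Eq. 24 the level sets are ellipsoids. The intersection of translates of two symmetric convex sets has the largest volume when their centers agree [Anderson, 1955]. Replacing $M_1$ and $M_2$ by zero can thus only increase Eq. 24.

Now integrate first in $\nu$. Since $h$ is concave, homogeneous and nondecreasing, and $|\gamma_j|\le1$, Jensen's inequality gives

$$\inf_\eta O_w(a_\eta,b_\eta)\le\int h(\phi_{\Xi_1},\phi_{\Xi_2})\,d\eta.$$

As $\tau\to\infty$, the densities converge in $L^1$. Since $h$ is Lipschitz, the right side tends to $O_w(\phi_{\Sigma_1^{-1}},\phi_{\Sigma_2^{-1}})$. The proposed jump is therefore minimax over $\eta$ for each $w$.

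**The formulas** The overlap is invariant under invertible linear maps. Simultaneous diagonalization shows that one such map sends the covariances $(\Sigma_1^{-1},\Sigma_2^{-1})$ to $(\Sigma_2,\Sigma_1)$. Together with $O_w(a,b)=O_{1-w}(b,a)$, this gives Eq. 8. Eq. 9 follows from Theorem 3, Eq. 13 and the Gaussian integral $\int\sqrt{\phi_{\Sigma_1}\phi_{\Sigma_2}}$. □

### B.7 Proof of Corollary 6

Condition on the held-out points, of which $r_j$ lie in mode $j$. The noise is now fixed, and

$$\eta\sim\mathcal N(\hat\eta,\Lambda^{-1}I),\qquad\Lambda=1+r_1+2r_2\in[r+1,\,2(r+1)].$$

**Upper bound** Define $A$ and $B$ as in Eq. 21, with this law as the prior. By Eq. 13, it suffices to bound $2|A\wedge B|$. After one further point from mode $j\in\{1,2\}$, the posterior is $\mathcal N(M_j,(\Lambda+j)^{-1}I)$, where

$$M_j-\hat\eta\sim\mathcal N(0,v_jI),\qquad v_j=\frac j{\Lambda(\Lambda+j)},\qquad\frac{v_2}{v_1}\ge\frac43.$$

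By the chi-squared tail bounds, the events

$$E_1=\{|M_1-\hat\eta|>1.05\sqrt{dv_1}\},\qquad E_2=\{|M_2-\hat\eta|<0.96\sqrt{dv_2}\}$$

satisfy $A(E_1),B(E_2)\le e^{-c'd}$ for a universal $c'>0$. Outside both events, $|M_2-M_1|\ge2\rho$ with $\rho=\sqrt{dv_1}/40$. Let $n$ be the unit vector from $M_1$ to $M_2$. Then

$$n\cdot(\eta-M_1)\ge\rho\qquad\text{or}\qquad n\cdot(M_2-\eta)\ge\rho.$$

Conditionally on $(x,y)$, the first event under $A$ and the second under $B$ each have probability at most $e^{-\rho^2(\Lambda+1)/2}=e^{-d/(3200\Lambda)}$. The four events cover the space, so

$$|A\wedge B|\le2e^{-c'd}+2e^{-d/(6400(r+1))}.$$

**Lower bound** From either mode, jump to an independent draw from the other mode at parameter $\hat\eta$. Then $a_\eta=P_{1,\eta}\otimes P_{2,\hat\eta}$ and $b_\eta=P_{1,\hat\eta}\otimes P_{2,\eta}$. These Gaussians have the same covariance, and their squared Mahalanobis distance is $3|\eta-\hat\eta|^2$. By Eq. 13 and Cauchy–Schwarz,

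$$O_{1/2}(a_\eta,b_\eta)\ge|a_\eta\wedge b_\eta|\ge\tfrac12\big|\sqrt{a_\eta b_\eta}\big|^2=\tfrac12e^{-3|\eta-\hat\eta|^2/4}.$$

Since $\mathbb E|\eta-\hat\eta|^2\le d/(r+1)$, Jensen's inequality completes the proof. □
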